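\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A Short Proof of the Composite Lyapunov Theorem for Fixed-Time Stability of Singularly Perturbed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Tang, Krstic and Poveda states that a singularly perturbed system is fixed-time stable for small values of the perturbation parameter, provided that its reduced and boundary-layer dynamics have fixed-time Lyapunov functions and its coupling terms obey suitable quadratic bounds. The existing proofs bring the two decay rates to common exponents in order to invoke a power-law stability criterion. We give a shorter, self-contained proof, under the same hypotheses, that never compares the two rates. An average of the two Lyapunov functions is at most the larger of them, so at every instant it decays at one of the two rates, and the two corresponding times add. The proof also shows that one of the theorem's two alternative hypotheses can never hold, and it gives a settling-time bound in which the contribution of the boundary layer vanishes with the perturbation parameter. We apply this bound to a gradient flow with a strongly convex quadratic cost, coupled to a fast fixed-time plant.
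\end{abstract}

\section{Introduction}
\subsection{Literature Review}
Systems that evolve on two time scales are often written as
\begin{equation}\label{sys}
\dot{x}=f(x,z),\qquad \varepsilon\dot{z}=g(x,z),
\end{equation}
with $\varepsilon>0$ small. Their stability is usually deduced from that of two simpler models: a reduced system for $x$ and a boundary-layer system for $z$. Saberi and Khalil \cite{SK} did this for asymptotic and exponential stability by taking a weighted average of Lyapunov functions $V$ and $W$ for the two models; see also \cite[Sec.~11.5]{Khalil}.

Fixed-time stability \cite{APA,Polyakov} asks for more: all solutions must reach the origin by a common deadline. Tang, Krstic and Poveda \cite[Thm.~1]{TKP} extended the method of \cite{SK} to this property. Their proof, given in full in one arXiv version of \cite{TKP}, bounds the derivative of the average by a quadratic form and passes to the smallest eigenvalue of its matrix. It then replaces the four exponents in the decay rates of $V$ and $W$ by two common ones, and merges the resulting powers with the inequalities of Jensen and Karamata. This puts the estimate in the form required by Polyakov's criterion \cite[Lemma~1]{Polyakov}.

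The shortest proof known to us appears in later work of the same authors \cite[Thms.~1--2]{ISS}, which also allows inputs. There the hypothesis has no cross term (Young's inequality removes it), so no matrix is needed. The rest of the route is the same: common exponents, two inequalities for sums of powers, a cited power-law criterion, and a return to the original coordinates. A different approach to interconnections is the small-gain theorem of \cite{SG}. It uses a nonsmooth maximum of rescaled Lyapunov functions, and it too reduces matters to a power-law criterion.

\subsection{Contributions}
We prove \cite[Thm.~1]{TKP}, with no added hypothesis, by a more direct route. Write $p$ and $q$ for the decay rates of $V$ and $W$. Since an average $\Psi$ of $V$ and $W$ satisfies $\Psi\le\max\{V,W\}$, an expression that dominates both $p(V)$ and $q(W)$ dominates at least one of $p(\Psi)$ and $q(\Psi)$. The time that $\Psi$ needs to reach zero is therefore controlled by $\int ds/p+\int ds/q$. This observation replaces the common exponents, the inequalities for sums of powers, and the cited criterion. We also show that the second alternative in the theorem's hypothesis is empty. Hence the weight of $W$ can always be taken small, and one scalar estimate absorbs the coupling, cross terms included.

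Because the two rates stay separate, the proof gives a settling-time bound whose limit as $\varepsilon\to0$ involves only the reduced rate and one coupling constant (Corollary~\ref{cor}). It also applies to rates that are not sums of powers (Remark~\ref{rem}). We do not treat inputs, and we do not optimize the admissible range of $\varepsilon$.

Several ingredients are borrowed. The weighted average is from \cite{SK}, and the starting inequalities \eqref{squares}--\eqref{derivs} are from \cite{TKP}. Tying a weight to $\varepsilon$ and bounding a sum by its larger term are familiar devices. Measuring time by the integral of a reciprocal rate is Osgood's classical method; for its use in finite- and fixed-time stability see \cite{BB,LR,Aldana,Garg}.

Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:flow} revisits the gradient flow of \cite{TKP}, and Section~\ref{sec:end} concludes.

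\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the induced matrix norm. Class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal{K}_\infty$ consists of the unbounded ones. A continuous $\beta:[0,\infty)^2\to[0,\infty)$ is a \emph{generalized $\mathcal{KL}$ function} if $\beta(\cdot,0)\in\mathcal{K}_\infty$ and $\beta(r,t)$ is nondecreasing in $r$, nonincreasing in $t$, and tends to $0$ as $t\to\infty$.

We use one textbook fact \cite[Lemma~4.3]{Khalil}. If $\Psi:\mathbb{R}^n\to\mathbb{R}$ is continuous, positive definite and radially unbounded, then there are $\underline{\alpha},\overline{\alpha}\in\mathcal{K}_\infty$ with
\begin{equation}\label{sandwich}
\underline{\alpha}(|\zeta|)\le\Psi(\zeta)\le\overline{\alpha}(|\zeta|)\quad\text{for all }\zeta.
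\end{equation}

\subsection{Fixed-Time Stable Systems}
We adopt the stability notion of \cite{TKP}. Solutions are not assumed to be unique.

\begin{definition}\label{def}
Consider an autonomous differential equation with state $\zeta\in\mathbb{R}^n$ and continuous right-hand side. Its origin is \emph{(globally) fixed-time stable} if there are a generalized $\mathcal{KL}$ function $\beta$ and a bounded continuous $T:\mathbb{R}^n\to[0,\infty)$ such that every maximal solution exists for all $t\ge0$ and satisfies $|\zeta(t)|\le\beta(|\zeta(0)|,t)$, where $\beta(|\zeta(0)|,t)=0$ for $t\ge T(\zeta(0))$. \QEDB
\end{definition}

\section{Main Results}\label{sec:main}
Consider \eqref{sys} with $x\in\mathbb{R}^N$ and $z\in\mathbb{R}^M$, where $f$ and $g$ are continuous and vanish at the origin. The three assumptions below are those of \cite{TKP}, and their conditions are required to hold globally.

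\begin{assumption}\label{a1}
There is a $C^1$ map $h:\mathbb{R}^N\to\mathbb{R}^M$ such that $g(x,z)=0$ exactly when $z=h(x)$. Moreover, $|h(x)|\le\rho(|x|)$ for some $\rho\in\mathcal{K}$. \QEDB
\end{assumption}

Put $y=z-h(x)$. The reduced system is $\dot{x}=f(x,h(x))$. The boundary-layer system is $dy/d\tau=g(x,y+h(x))$, with $x$ frozen. Their decay rates will be
\begin{equation*}
p(s)=k_1s^{a_1}+k_2s^{a_2},\qquad q(s)=\kappa_1s^{b_1}+\kappa_2s^{b_2},
\end{equation*}
where $k_i,\kappa_i>0$, $a_1,b_1\in(0,1)$ and $a_2,b_2>1$. These ranges of exponents make both of the following times finite:
\begin{equation}\label{times}
T_r:=\int_0^\infty\frac{ds}{p(s)},\qquad T_b:=\int_0^\infty\frac{ds}{q(s)}.
\end{equation}

\begin{assumption}\label{a2}
There are a $C^1$ function $V(x)$ and $\alpha_1,\alpha_2\in\mathcal{K}_\infty$ with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ and
\begin{equation*}
\frac{\partial V}{\partial x}f(x,h(x))\le-p(V(x)).
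\end{equation*}
\end{assumption}

\begin{assumption}\label{a3}
There are a $C^1$ function $W(x,y)$ and $\tilde\alpha_1,\tilde\alpha_2\in\mathcal{K}_\infty$ with $\tilde\alpha_1(|y|)\le W(x,y)\le\tilde\alpha_2(|y|)$ and
\begin{equation*}
\frac{\partial W}{\partial y}g(x,y+h(x))\le-q(W(x,y)).
\end{equation*}
\end{assumption}

Set $\underline{k}=\min\{k_1,k_2\}$, $\underline{\kappa}=\min\{\kappa_1,\kappa_2\}$, and
\begin{equation*}
\tilde V=V^{a_1/2}+V^{a_2/2},\qquad \tilde W=W^{b_1/2}+W^{b_2/2}.
\end{equation*}
The inequality $(u+v)^2\le2u^2+2v^2$ gives
\begin{equation}\label{squares}
\underline{k}\,\tilde V^2\le2p(V),\qquad \underline{\kappa}\,\tilde W^2\le2q(W).
\end{equation}
The interconnection terms are
\begin{align*}
I_1(x,y)&=\frac{\partial V}{\partial x}\big(f(x,y+h(x))-f(x,h(x))\big),\\
I_2(x,y)&=\Big(\frac{\partial W}{\partial x}-\frac{\partial W}{\partial y}\frac{\partial h}{\partial x}\Big)f(x,y+h(x)).
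\end{align*}
By the chain rule, every solution of \eqref{sys} satisfies
\begin{equation}\label{derivs}
\dot V\le-p(V)+I_1,\qquad \dot W\le-\varepsilon^{-1}q(W)+I_2.
\end{equation}

\begin{theorem}[Tang, Krstic and Poveda \cite{TKP}]\label{thm}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\chi_i,\delta_i,c_i$, $i=1,2$, be real numbers such that

(a) $I_i\le\chi_i\tilde V\tilde W+\delta_i\tilde V^2+c_i\tilde W^2$ for all $(x,y)$ and $i=1,2$;

(b) $\delta_1<\underline{k}/2$ or $\delta_2<0$.

\noindent Then there is $\varepsilon^*>0$ such that the origin of \eqref{sys} is fixed-time stable whenever $0<\varepsilon<\varepsilon^*$. \QEDB
\end{theorem}

\vspace{0.1cm}
\textsl{Proof:} \emph{Step 1: the second alternative is empty.} Each point $(x,0)$ is a zero of $W\ge0$, so the gradient of $W$ vanishes there. Hence $I_1$, $I_2$ and $\tilde W$ all vanish at $(x,0)$. Taking $x\ne0$ in (a) gives $\delta_1,\delta_2\ge0$, so (b) says that
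\begin{equation*}
\sigma:=2\delta_1/\underline{k}\in[0,1).
\end{equation*}

\emph{Step 2: a small weight absorbs the coupling.} For $\mu\in(0,1)$ let
\begin{equation*}
\Psi=\frac{V+\mu W}{1+\mu},\qquad D=p(V)+\frac{q(W)}{\mu^2}.
\end{equation*}
With $L=2/\min\{\underline{k},\underline{\kappa}\}$, \eqref{squares} gives $\delta_1\tilde V^2\le\sigma D$, $\tilde V\le\sqrt{LD}$ and $\tilde W\le\mu\sqrt{LD}$. Thus, when $I_1+\mu I_2$ is bounded by (a), every term other than $\delta_1\tilde V^2$ carries a factor $\mu$:
\begin{equation*}
I_1+\mu I_2\le(\sigma+C\mu)D,
\end{equation*}
where $C=L(|\chi_1|+|\chi_2|+|c_1|+|c_2|+\delta_2)$. Fix $\mu$ so small that $\lambda:=(1-\sigma-C\mu)/(1+\mu)>0$, and put $\varepsilon^*=\mu^3$. For $\varepsilon<\varepsilon^*$ we have $\mu/\varepsilon>\mu^{-2}$, so \eqref{derivs} yields
\begin{equation}\label{diss}
\dot\Psi\le\frac{-D+I_1+\mu I_2}{1+\mu}\le-\lambda D.
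\end{equation}

\emph{Step 3: the two times add.} Define
\begin{equation*}
H(s)=\frac1\lambda\int_0^s\Big(\frac{1}{p(r)}+\frac{\mu^2}{q(r)}\Big)dr.
\end{equation*}
By \eqref{times}, $H$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,T^*)$, where $T^*=(T_r+\mu^2T_b)/\lambda<\infty$. Since $\Psi$ is an average, $V\ge\Psi$ or $W\ge\Psi$. As $p$ and $q$ are increasing, $D\ge p(\Psi)$ or $D\ge q(\Psi)/\mu^2$. So, while $\Psi>0$,
\begin{equation*}
\frac{d}{dt}H(\Psi)\le-\frac{D}{p(\Psi)}-\frac{\mu^2D}{q(\Psi)}\le-1.
\end{equation*}
By \eqref{diss}, $\Psi$ stays at zero once it gets there. Hence, along every solution,
\begin{equation}\label{clock}
H(\Psi(t))\le\max\{H(\Psi(0))-t,\,0\}.
\end{equation}

It remains to read off Definition~\ref{def}. Since $h$ is continuous and $h(0)=0$, $\Psi$ is continuous, positive definite and radially unbounded as a function of $\zeta=(x,z)$, so \eqref{sandwich} holds. By \eqref{clock}, maximal solutions are bounded, hence exist for all $t\ge0$, and they satisfy the definition with
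\begin{align*}
\beta(r,t)&=\underline{\alpha}^{-1}\circ H^{-1}\big(\max\{H(\overline{\alpha}(r))-t,\,0\}\big),\\
T(\zeta)&=H(\overline{\alpha}(|\zeta|))<T^*.
\end{align*}
This proves the theorem. \hfill$\blacksquare$

\vspace{0.1cm}
The functions $\beta$ and $T$ are the same for all $\varepsilon\in(0,\varepsilon^*)$. The proof also gives the following estimate.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, let
\begin{equation*}
\overline T>\frac{T_r}{1-2\delta_1/\underline{k}}.
\end{equation*}
Then, for all sufficiently small $\varepsilon>0$, every solution of \eqref{sys} is at the origin for $t\ge\overline T$. \QEDB
\end{corollary}

\textsl{Proof:} The constant $C$ does not depend on $\mu$, so
\begin{equation*}
T^*=\frac{(1+\mu)(T_r+\mu^2T_b)}{1-\sigma-C\mu}\longrightarrow\frac{T_r}{1-\sigma}\quad\text{as }\mu\to0.
\end{equation*}
Choose $\mu$ in Step 2 small enough that $T^*\le\overline T$. \hfill$\blacksquare$

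\vspace{0.1cm}
By contrast, the settling-time bounds produced by the proofs in \cite{TKP,ISS} depend on $\max\{a_1,b_1\}$ and $\min\{a_2,b_2\}$, however fast the boundary layer is.

\begin{remark}\label{rem}
The exponents enter the proof only through \eqref{times} and \eqref{squares}. Let Assumptions \ref{a1}--\ref{a3} hold with arbitrary $p,q\in\mathcal{K}$ for which $T_r$ and $T_b$ are finite. Suppose that (a) holds with $\tilde V=\sqrt{p(V)}$, $\tilde W=\sqrt{q(W)}$ and $\delta_1<1$. Then the same proof, read with $\underline{k}=\underline{\kappa}=2$, gives the conclusions of Theorem~\ref{thm} and Corollary~\ref{cor}. For example, $p(s)=s(1+\ln^2s)$ is admissible, with $T_r=\pi$, although it dominates no rate $k_1s^{a_1}+k_2s^{a_2}$ of the kind considered above. \QEDB
\end{remark}

\section{Fixed-Time Gradient Flows Coupled to a Fast Plant}\label{sec:flow}
\subsection{Model}
Fix $\xi_1\in(0,1)$ and $\xi_2<0$. Let $F=F_1+F_2$, where $F_i(v)=|v|^{-\xi_i}v$ and $F_i(0)=0$. The closed loop of \cite[Sec.~IV]{TKP}, for the cost $\frac12x^\top Qx$, is
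\begin{equation}\label{flow}
\dot x=-kF(Qz),\qquad\varepsilon\dot z=A(z-x)-\nu F(z-x).
\end{equation}
Here $x,z\in\mathbb{R}^N$, $A\in\mathbb{R}^{N\times N}$, $k>0$, and $Q$ is symmetric with smallest eigenvalue $\ell>0$. The stability assertion below is \cite[Prop.~1]{TKP}. The time estimate comes from Corollary~\ref{cor}.

\begin{proposition}\label{prop}
Suppose that $\nu\ell>\|QA\|$, and let
\begin{equation}\label{explicit}
\overline T>\frac{\pi}{k\ell\,(\xi_1-\xi_2)\sin\frac{\pi\xi_1}{\xi_1-\xi_2}}.
\end{equation}
For all sufficiently small $\varepsilon>0$, the origin of \eqref{flow} is fixed-time stable, and every solution is at the origin for $t\ge\overline T$. \QEDB
\end{proposition}

\subsection{Analysis}
\textsl{Proof of Proposition~\ref{prop}:} As in \cite{TKP}, take $h(x)=x$, $V=\frac12x^\top Qx$, $W=\frac12y^\top Qy$ and $a_i=b_i=1-\xi_i/2$. From $|Qx|^2\ge2\ell V$ and $|y|^2\le|y|^{2a_1}+|y|^{2a_2}$ we get
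\begin{align*}
-k(Qx)^\top F(Qx)&\le-k\textstyle\sum_i(2\ell V)^{a_i}=:-p(V),\\
y^\top Q(Ay-\nu F(y))&\le-(\nu\ell-\|QA\|)\textstyle\sum_i|y|^{2a_i}.
\end{align*}
The second line shows that $Ay-\nu F(y)\neq0$ for $y\ne0$. Since also $|y|^2\ge2W/\|Q\|$, Assumptions \ref{a1}--\ref{a3} hold. The interconnection terms are
\begin{align*}
I_1&=\textstyle\sum_ik(Qx)^\top\big(F_i(Qx)-F_i(Qx+Qy)\big),\\
I_2&=\textstyle\sum_ik(Qy)^\top F_i(Qx+Qy).
\end{align*}

We bound them by the usual domination argument for homogeneous functions (see \cite{APA}). Let $J$ be the $i$th summand of either sum. It is continuous, positively homogeneous of degree $2a_i$ in $(x,y)$, and zero when $y=0$. Fix $\eta>0$. The part of the unit sphere of $\mathbb{R}^{2N}$ where $J\ge\eta V^{a_i}$ is compact and avoids $y=0$, so $J/W^{a_i}$ is at most some $c\ge0$ there. Thus $J\le\eta V^{a_i}+cW^{a_i}$ on the whole sphere, and by homogeneity everywhere. Taking the largest of the four constants $c$ and summing over $i$ gives
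\begin{equation*}
I_j\le\eta\tilde V^2+c\tilde W^2,\qquad j=1,2.
\end{equation*}

Hence Theorem~\ref{thm} and Corollary~\ref{cor} apply with $\delta_1=\eta$ as small as we wish, and any $\overline T>T_r$ is admissible. Finally, Euler's formula
\begin{equation*}
\int_0^\infty\frac{r^{m-1}\,dr}{1+r^d}=\frac{\pi}{d\sin(\pi m/d)},\qquad0<m<d,
\end{equation*}
with $r=2\ell s$, $m=\xi_1/2$ and $d=(\xi_1-\xi_2)/2$, shows that $T_r$ is the right-hand side of \eqref{explicit}. \hfill$\blacksquare$

\vspace{0.1cm}
On the line spanned by an eigenvector of $Q$ for $\ell$, the reduced flow satisfies $\dot V=-p(V)$. So $T_r$ is exactly the supremum of the settling times of the reduced flow (compare \cite{Aldana}). A sufficiently fast plant therefore adds arbitrarily little to the worst-case settling time.

\section{Conclusions}\label{sec:end}
The theorem of Tang, Krstic and Poveda follows from the dissipation inequality \eqref{diss} and the fact that an average is at most a maximum. Common exponents for the two subsystems are unnecessary, and dispensing with them shows how each subsystem contributes to the settling-time bound. The threshold $\varepsilon^*=\mu^3$ was chosen for brevity, and it may be smaller than the one given by the matrix test of \cite{TKP}.

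\end{document}
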